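# The Accuracy Exponent of Stochastic Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** The MDL (Minimum Description Length) algorithm learns a class of stochastic rules with finite partitioning to Hellinger accuracy $\epsilon$ from a sample nearly linear in $1/\epsilon$, but it is not efficient. This paper asks whether a class that is learnable in polynomial time can always be learned in polynomial time at that rate. For deterministic rules, boosting shows that it can. For stochastic rules we show that it cannot, assuming the hardness of learning parity with noise. For every $r$ we construct a class of rules with three cells that is properly learnable in polynomial time, under every distribution and for every probability parameter vector, but that no polynomial-time algorithm learns from $\mathrm{poly}(n)\,\epsilon^{-r}$ examples. The construction also separates weak from strong learnability of stochastic rules, and gives the same unbounded gap for agnostic learning of Boolean functions. Conversely, the nearly linear rate is restored for every polynomially learnable class with polynomially many cells if the learner may redraw the label of an example.

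**Keywords.** Stochastic rules, PAC model, MDL principle, boosting, computational sample complexity, list decoding

## 1. Introduction

In 1990, Schapire proved that weak and strong learnability of deterministic rules are equivalent (Schapire, 1990). His theorem also settles how the sample size of an efficient learner must depend on the accuracy. A polynomial-time learner that uses $\mathrm{poly}(n)\,\epsilon^{-100}$ examples can be converted into one that uses $\mathrm{poly}(n,\log(1/\epsilon))/\epsilon$. Efficiency may cost a polynomial in the number $n$ of attributes, but it never costs a power of $1/\epsilon$.

Yamanishi (1992) and Kearns and Schapire (1994) extended the PAC model to rules that assign labels at random. For rules with finite partitioning, Yamanishi showed that the MDL algorithm again needs a sample only nearly linear in $1/\epsilon$. Since that algorithm searches exhaustively, he also gave a condition for polynomial-time learnability: it suffices to compute, from $N$ examples, a rule within $n^{\alpha}N^{-\beta}$ of the MDL rule, for some $\beta>0$. The resulting sample size grows like $\epsilon^{-1/\beta}$.

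This suggests a question that does not seem to have been raised. *Can the exponent of $1/\epsilon$ always be brought down to that of the MDL algorithm, as it can for deterministic rules?*

There is reason to expect so, because these classes have no built-in scale. A hard problem cannot be confined to a region of small probability, since the learner must also succeed when the distribution is concentrated on that region. It cannot be confined to small differences between probabilities either, since the same cells may be given the probabilities 0 and 1.

This paper has two aims. The first is to answer the question negatively. Under the learning parity with noise (LPN) assumption, for every integer $r\ge2$ there is a class of rules with three cells whose sample sizes, at constant confidence, are as follows.

| Learner | Sample size |
|---|---|
| MDL algorithm | $O((n^2+\log(1/\epsilon))/\epsilon)$ suffices |
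| A proper polynomial-time algorithm | $n^{O(1)}\epsilon^{-O(r)}$ suffices |
| Any polynomial-time algorithm | $n^{c}\epsilon^{-r}$ fails, for every $c$ |

The second aim is to locate the cause. We show that the gap disappears when the learner can obtain several independent labels for one attribute vector.

We now describe the method. In our rules a secret key selects a sparse set of *live* points, and the remaining points form a single cell. The live points are split pseudorandomly into two further cells. Their positions encode the key so robustly that it can be list-decoded from any $\mathrm{poly}(n)\,\epsilon^{-O(r)}$ distinct points of which an $\epsilon$ fraction is live. This makes the class learnable under every distribution. Under a uniform distribution, on the other hand, the positions of the examples say nothing about the key. The difficulty in the lower bound is a circularity: the key hides the labels, while the labels must hide the live set that encodes the key. We break the circle by exploiting the linearity of LPN.

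The closest earlier work is that of Decatur, Goldreich and Ron (1999), who introduced computational sample complexity and the device of encoding a pseudorandom seed in the target. They obtained arbitrary polynomial gaps for learning under a *fixed* distribution, where boosting is unavailable. Distribution-free gaps were given by Servedio (2000), Shalev-Shwartz, Shamir and Tromer (2012), Daniely, Linial and Shalev-Shwartz (2013), and Blanc, et al. (2025). Those gaps are factors polynomial in $n$.

For noisy margin halfspaces, Diakonikolas, et al. (2023) gave statistical query evidence of a gap between $1/\epsilon$ and $1/\epsilon^2$. Such a gap vanishes once polynomial factors in the other parameters are allowed, since classes learnable from statistical queries can be learned under random classification noise at a nearly linear rate (Aslam & Decatur, 1998). Kalai and Servedio (2005) and Diakonikolas, et al. (2021) proved limits on black-box boosting with noise. Our lower bound applies to all polynomial-time algorithms and survives every polynomial factor in $n$.

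Several ingredients are borrowed. The code of Lemma 2 is the Reed–Solomon and Hadamard concatenation, decoded along the lines of Sudan, Trevisan and Vadhan (2001). Listing algebraic candidates from unlabeled points is how Feldman (2017) learns lines with noise. The encryption of affine functions of the key is due to Applebaum, et al. (2009). The use of two seeds per bit, of which the key selects one, follows the constrained pseudorandom functions of Davidson, et al. (2020) and the hinting generators of Koppula and Waters (2019).

Section 2 defines the accuracy exponent and states the main theorem. Section 3 constructs the class. Section 4 presents the learning algorithm, and Section 5 proves the lower bound. Section 6 treats weak learning, agnostic learning and repeated labels.

## 2. Definition of the accuracy exponent and the main result

### 2.1. Stochastic rules and the learning criterion

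The domain is $\{0,1\}^n$ and the range is $\{0,1\}$. We identify a stochastic rule with the function $f(x)=P(Y=1\mid x)$. Logarithms written "log" have base 2.

**Definition 1 (Finite partitioning).** A *form* is a finite partition of the domain into *cells*. Given a set $\mathcal M$ of forms for each $n$, the associated class consists of all rules that are constant on every cell of some form in $\mathcal M$. The probabilities on the cells are arbitrary. □

Examples are drawn independently, with $x$ distributed according to an unknown $Q$ and $y=1$ with probability $f(x)$. As in Yamanishi (1992), the Hellinger distance is

$$d_H(f,g)=E_Q\big[(\sqrt f-\sqrt g)^2+(\sqrt{1-f}-\sqrt{1-g})^2\big].$$

We also use $d_V=2E_Q|f-g|$, $d_Q=2\|f-g\|^2$, and the expected Kullback–Leibler divergence $d_{KL}$ in bits. Here $\|\cdot\|$ is the norm of $L^2(Q)$. We have $d_H\le d_V$ and $d_H\le d_{KL}$, and

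$$\text{each of the four distances is at least }\tfrac12\|f-g\|^2. \tag{1}$$

A *learner* receives $n$ and $\epsilon,\delta\in(0,1)$. For every $Q$ and every target $f$ in the class, it must output, with probability at least $1-\delta$, a circuit for a rule within distance $\epsilon$ of $f$. It is *efficient* if its time is polynomial in $n$, $1/\epsilon$ and $1/\delta$. It is *proper* if the rule that it outputs on success belongs to the class.

**Definition 2 (Accuracy exponent).** The accuracy exponent $e(C)$ is the infimum of all $r$ such that, for some constant $c$, an efficient learner for $C$ with respect to $d_H$ uses at most $n^c\epsilon^{-r}$ examples when $\delta=1/2$ and $n\ge2$. □

### 2.2. The assumption and the main theorem

**Assumption (LPN).** There is a constant $\eta\in(0,1/2)$ with the following property. Let $K\in\mathbb F_2^\kappa$ be uniform. Consider polynomially many independent pairs $(a,\langle a,K\rangle+e)$, where $a$ is uniform in $\mathbb F_2^\kappa$ and $e=1$ with probability $\eta$. No algorithm running in time polynomial in $\kappa$ distinguishes them from uniform pairs with non-negligible advantage (Blum, et al., 1993). □

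LPN implies the existence of one-way functions, and hence of pseudorandom functions (Håstad, et al., 1999; Goldreich, Goldwasser & Micali, 1986). We fix such a function $\Phi:\{0,1\}^\kappa\times\{0,1\}^\kappa\to\{0,1\}$. It is computable in polynomial time. For polynomially many independent uniform seeds $s$, the oracles $\Phi(s,\cdot)$ are computationally indistinguishable from independent random functions.

**Theorem 1 (Accuracy exponents are unbounded).** Assume LPN. For every integer $r\ge2$ there is a class $C_r$ of stochastic rules with at most three cells, computable in polynomial time from descriptions of $O(n^2)$ bits, with the following properties.

(a) The MDL algorithm learns $C_r$ with respect to $d_H$ from $O((n^2+\log(1/\epsilon\delta))/\epsilon)$ examples.

(b) For each of the four distances, $C_r$ has a proper learner with time and sample size $n^{O(1)}\epsilon^{-O(r)}\log^{O(1)}(2/\delta)$.

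(c) For each of the four distances and every constant $c$, no efficient learner for $C_r$, proper or not, uses at most $n^c\epsilon^{-r}$ examples at $\delta=1/2$.

In particular, $r\le e(C_r)\le O(r)$. □

Part (a) is Theorem 4 of Yamanishi (1992), which gives the sample size $O((m\log(m/\epsilon)+\log|\mathcal M|+\log(1/\delta))/\epsilon)$ for forms with at most $m$ cells. Parts (b) and (c) are Theorems 2 and 3 below. Some hardness assumption is needed, because the MDL search for $C_r$ takes polynomial time if P = NP.

## 3. A class of stochastic rules with three cells

For use in Section 6, we allow $r=r(n)$ to be any polynomial-time computable integer with $2\le r\le\log\log n$. Put

$$d=32(r+1),\qquad b=\Big\lfloor\frac{\log n}{4d}\Big\rfloor,\qquad p=2^b,\qquad w=p^d .$$

Then $n^{1/4}2^{-d}\le w\le n^{1/4}$, and $p$ exceeds every fixed power of $\log n$. Inequalities between these parameters are asserted for large $n$. For the finitely many remaining $n$, the keyed forms defined below are omitted from the class.

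### 3.1. Keys and features

Let $F$ be the field with $w$ elements, represented as $\mathbb F_2^{\log w}$. Let $\pi=(\pi_1,\dots,\pi_b):F\to\{0,1\}^b$ take the first $b$ bits. The set of *features* is

$$\Omega=F\times F\times\{0,1\}^b,\qquad t=|\Omega|=w^2p .$$

A *key* is a polynomial $K$ over $F$ of degree less than $w^{1/8}$. We also regard it as a vector of $\kappa=w^{1/8}\log w$ bits, and note that $n^{1/40}\le\kappa\le n$. The key determines the set

$$A_K=\{(\alpha,\beta,\gamma)\in\Omega:\ \gamma=\pi(\beta K(\alpha))\},$$

which contains a fraction $1/p$ of the features.

For a *level* $\ell\in\{1,\dots,b\}$, put

$$q=p^\ell,\qquad U=q^{2r+2}=w^{\ell/16}.$$

A *feature map* $h=(h_1,\dots,h_\ell):\{0,\dots,U-1\}\to\Omega^\ell$ is given by a polynomial of degree less than $t$ over the field with $t^\ell$ elements. Its arguments and values are read as bit strings. The values of a random feature map are uniform and $t$-wise independent.

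**Definition 3 (Expanding map).** A feature map $h$ is *expanding* if, for all $H_1,\dots,H_\ell\subseteq\Omega$ of size at most $w^{15/8}$, fewer than $t$ indices $u$ satisfy $h_j(u)\in H_j$ for at least $\ell/2$ values of $j$. □

**Lemma 1.** A random feature map is expanding with probability at least $1-4^{-\ell t}$. □

*Proof.* Fix the sets $H_j$. A given index satisfies the condition with probability at most $z=2^\ell(w^{-1/8}/p)^{\ell/2}$, and $Uz=(4/p)^{\ell/2}\le8^{-\ell}$. By $t$-wise independence, some $t$ indices all satisfy it with probability at most $(Uz)^t\le 8^{-\ell t}$. There are at most $2^{\ell t}$ choices of the sets. □

### 3.2. The forms

A *seed table* holds a string $k(\alpha,\beta,i)\in\{0,1\}^\kappa$ for each $\alpha,\beta\in F$ and $i\le b$. A *ciphertext* $\mathbf c$ holds $\kappa$ pairs $(a,a')\in\mathbb F_2^\kappa\times\mathbb F_2$ for each bit of such a table. Decryption with $K$ sets that bit to the majority of the $\kappa$ values $a'+\langle a,K\rangle$, with ties resolved as 0.

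Write each attribute vector as $x=(v,u)$. The *header* $v$ consists of the first $\lfloor n/2\rfloor$ bits, and the *index* $u$ is the integer given by the rest. A header is *well formed* if it encodes a triple $(\ell,h,\mathbf c)$, padded with zeros. Such a triple takes at most $w^3\le\lfloor n/2\rfloor$ bits.

**Definition 4 (Keyed form).** Let $v=(\ell,h,\mathbf c)$ be well formed and let $K$ be a key. A point is *live* if it has header $v$, its index $u$ is less than $U$, and $h_j(u)\in A_K$ for every $j$. All other points are *dead*.

Let $k$ be the decryption of $\mathbf c$ with $K$. Writing $h_j(u)=(\alpha_j,\beta_j,\gamma_j)$, define

$$\chi(u)=\bigoplus_{j\le\ell}\ \bigoplus_{i\le b}\Phi\big(k(\alpha_j,\beta_j,i),(u,j)\big), \tag{2}$$

where $(u,j)$ is encoded in $\kappa$ bits. The form $M(v,K)$ has three cells: the dead points $S_0$, the live points $S_1$ with $\chi=1$, and the live points $S_2$ with $\chi=0$. □

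**Definition 5 (The class $C_r$).** The forms of $C_r$ are:

1. the keyed forms $M(v,K)$ whose feature map is expanding;
2. the *table forms* $(S_0,S_1,S_2)$ with $|S_1\cup S_2|\le n$, in which we again call $S_1\cup S_2$ live;
3. the *header forms*, which separate the points having one given header from all others.

Forms of the last two kinds are called *simple*. They include the form with a single cell. □

The simple forms serve only to make proper learning possible. Every form has a description of $O(n^2)$ bits from which cells are computable in polynomial time.

## 4. Learning strategy based on list decoding

**Theorem 2 (Polynomial-time upper bound).** For each of the four distances, $C_r$ has a proper learner with time and sample size $n^{O(1)}\epsilon^{-O(r)}\log^{O(1)}(2/\delta)$. The constants in the exponents are absolute. □

No cryptographic property is used in this section.

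### 4.1. Recovering the key

We use the theorem of Guruswami and Sudan (1999). Given $m$ distinct pairs in $F^2$, it lists all polynomials of degree at most $D$ passing through more than $\sqrt{Dm}$ of them, in time polynomial in $m$ and $|F|$.

**Lemma 2.** Given $H\subseteq\Omega$, one can compute in time $w^{O(1)}$ a list containing every key $K$ with

$$|H\cap A_K|\ge\max\{w^{7/4},\ 2|H|/p\}.$$

□

*Proof.* For $z\in F$ let $\varphi_z(\beta,\gamma)=\mathbf 1[\gamma=\pi(\beta z)]-1/p$. If $z\ne z'$, exactly $w/p$ values of $\beta$ satisfy $\pi(\beta z)=\pi(\beta z')$. Hence the functions $\varphi_z$ are orthogonal under counting measure. Each has squared norm at most $w$. Put

$$e(\alpha,z)=\sum_{(\beta,\gamma):(\alpha,\beta,\gamma)\in H}\varphi_z(\beta,\gamma).$$

Bessel's inequality gives $\sum_{\alpha,z}e(\alpha,z)^2\le w|H|$.

Let $K$ be as stated and put $T=|H\cap A_K|$. The algorithm tries every value of $T$. Call $(\alpha,z)$ *marked* if $e(\alpha,z)\ge T/(4w)$. The number $m$ of marked pairs is at most $16w^3|H|/T^2\le8pw^3/T$.

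On the other hand, $\sum_\alpha e(\alpha,K(\alpha))=T-|H|/p\ge T/2$. Unmarked terms contribute at most $T/4$, and every term is at most $w$. So $K$ passes through at least $T/(4w)$ marked pairs. This exceeds $\sqrt{w^{1/8}m}$, because $T^3\ge w^{21/4}>128\,p\,w^{41/8}$. The Guruswami–Sudan algorithm therefore finds $K$. □

Lemma 2 needs a set in which $A_K$ is noticeably denser than $1/p$, whereas live points may be far rarer than this in a sample. The next procedure raises their density by conditioning on features.

Fix a well-formed header, and let $Z$ be a nonempty set of indices less than $U$. Put $Z_{j,\omega}=\{u\in Z:h_j(u)=\omega\}$ and $\Lambda=\log(8t)$. The procedure $\mathrm{Decode}(Z,J)$ is as follows.

1° For every $j\le\ell$ and $\tau\in\{2^{-1},\dots,2^{-\Lambda}\}$, apply Lemma 2 to
$$H_{j,\tau}=\{\omega:\ |Z_{j,\omega}|/|Z|\ge\tau/\sqrt p\}.$$

2° If $J\ge1$, call $\mathrm{Decode}(Z_{j,\omega},J-1)$ for every nonempty $Z_{j,\omega}$.

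3° Return all keys found.

Its running time is $(\ell t)^J\,\mathrm{poly}(n,|Z|)$.

**Lemma 3.** Suppose that $h$ is expanding, and let $L$ be the set of indices in $Z$ that are live for $K$. If

$$|L|\ge p^{-J/2}|Z|\quad\text{and}\quad|L|\ge(8t)^{J+1},$$

then $\mathrm{Decode}(Z,J)$ returns $K$. □

*Proof.* We use induction on $J$. Put $\nu_j(\omega)=|L\cap Z_{j,\omega}|/|L|$. Call $\omega$ *light* for $j$ if $\nu_j(\omega)<w^{-15/8}$. For each $j$, at most $w^{15/8}$ features are not light. By expansion, all but $t\le|L|/8$ members of $L$ have a light feature in more than half of their coordinates. So for some $j$, the light features have $\nu_j$-mass at least $7/16$.

Fix this $j$, and let $B$ be the set of light features with $\nu_j(\omega)\ge1/(8t)$. Then $\nu_j(B)\ge 7/16-1/8>1/4$. Moreover $B\subseteq A_K$, since every feature in $B$ occurs at a live index.

Suppose first that some $\omega\in B$ satisfies $\nu_j(\omega)>\sqrt p\,|Z_{j,\omega}|/|Z|$. Then the live fraction of $Z_{j,\omega}$ exceeds $p^{-(J-1)/2}$, which forces $J\ge1$. This set also contains at least $|L|/(8t)\ge(8t)^J$ live indices. By induction, step 2° finds $K$.

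Otherwise, $|Z_{j,\omega}|/|Z|\ge\nu_j(\omega)/\sqrt p$ for all $\omega\in B$. For one of the $\Lambda$ values of $\tau$, the set

$$B'=\{\omega\in B:\tau\le\nu_j(\omega)<2\tau\}$$

has mass at least $1/(4\Lambda)$. As $\tau<w^{-15/8}$, we get

$$|B'|\ge\frac1{8\Lambda\tau}\ge w^{7/4}.$$

Furthermore, $B'\subseteq H_{j,\tau}\cap A_K$ and

$$|H_{j,\tau}|\le\sqrt p/\tau\le8\Lambda\sqrt p\,|B'|\le p|B'|/2.$$

By Lemma 2, step 1° finds $K$. □

To *decode a set of points to depth $J$*, we treat each well-formed header $v$ in the set separately. We run Decode on the indices less than $U$ that occur with $v$, and list $M(v,K)$ for every key returned. Restricting a set to the target's header and to these indices removes only dead points.

For $0<\xi<1$, put

$$J=\Big\lceil\frac{2\log(2/\xi)}{b}\Big\rceil,\qquad N_1=\big\lceil4n^2(2/\xi)^{4d+5}\ln(8/\delta)\big\rceil .$$

Both $8t$ and $\ell t$ are at most $p^{2d+2}\le n$. Hence

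$$(8t)^{J+1}\le n^2(2/\xi)^{4d+4},\qquad(\ell t)^J\le n(2/\xi)^{4d+4}. \tag{3}$$

**Lemma 4.** Fix any $Q$ and a keyed or table form $M$ of $C_r$, with live set $S$. Let $Z$ be the set of points in $N_1$ draws from $Q$. With probability at least $1-\delta/8$, either $Q(S\setminus Z)\le\xi$, or $M$ is keyed and is listed when $Z$ is decoded to depth $J$. □

*Proof.* While the unseen part of $S$ has mass above $\xi$, each draw yields a new live point with probability at least $\xi$. Couple these draws with Bernoulli trials and apply the Chernoff bound. Except with probability $e^{-\xi N_1/8}\le\delta/8$, either $Q(S\setminus Z)\le\xi$ or $|S\cap Z|\ge\xi N_1/2$.

The second case is impossible for a table form. For a keyed form it gives a live fraction of at least $\xi/2\ge p^{-J/2}$, and by (3) at least $(8t)^{J+1}$ live points. Lemma 3 applies. □

### 4.2. The learning algorithm

Put $\xi=(\epsilon/100)^2$. The algorithm builds a list of candidate forms and then selects a rule.

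1° Draw $Z$ as in Lemma 4 and decode it to depth $J$. Add to the list the one-cell form and the header form of every header in $Z$.

2° Put $N_2=\lceil\xi^{-1}\ln(16N_1/\delta)\rceil$ and draw $\lceil 8N_1N_2/\xi\rceil$ new examples. Let $Z'$ consist of the points of $Z$ that occur at least $N_2$ times among them. Estimate $f$ at each such point from its first $N_2$ labels, and sort $Z'$ by these estimates.

3° Consider every way of cutting the sorted list into three consecutive, possibly empty, pieces and choosing two pieces $S_1',S_2'$. If $|S_1'\cup S_2'|\le n$, add the corresponding table form. Otherwise decode $S_1'\cup S_2'$ to depth 0 and add the forms obtained.

4° On a fresh sample, fit every candidate by least squares. Let $g_1$ be the best rule overall and $g_0$ the best rule on a simple form. Select $g_0$, unless its empirical squared loss exceeds that of $g_1$ by more than $22\xi$, in which case select $g_1$.

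5° With $\zeta=7\sqrt\xi$, clip the probabilities of the selected rule to $[\zeta,1-\zeta]$ and output it.

*Proof of Theorem 2.* By (3), the number $m$ of candidates is $n^{O(1)}\xi^{-O(r)}\log^{O(1)}(2/\delta)$. In step 4° we use $O(\xi^{-2}\log(m/\xi\delta))$ examples. The time and sample size are then as claimed.

With probability at least $1-\delta$, the following events all hold.

- The conclusion of Lemma 4 holds, if the target has a keyed or table form.
- If the target has a keyed or header form, with header $v^*$, then $v^*$ occurs in $Z$ or has probability at most $\xi$.
- Every point of $Z$ of mass at least $\xi/N_1$ lies in $Z'$. Thus $Q(Z\setminus Z')\le\xi$.
- All estimates in step 2° are within $\sqrt\xi$ of the truth.
- In step 4°, every rule on every candidate form has empirical loss within $\xi$ of its expected loss.

The last four follow from the Chernoff and Hoeffding bounds, using a grid on $[0,1]^3$ for the last. Call $\|g-f\|^2$ the *error* of $g$. The expected squared loss is the error plus a constant.

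We first show that some candidate carries a rule of error at most $18\xi$, and that this candidate can be taken simple if the target form is simple. For a header form this follows from the second event. For a keyed or table form, we may suppose that $Q(S\setminus Z)\le\xi$, since otherwise the target form is keyed and already listed.

Join two cells of the target when their probabilities differ by at most $2\sqrt\xi$, and call the connected components *groups*. Within a group, probabilities differ by at most $4\sqrt\xi$. Different groups occupy disjoint consecutive pieces of the sorted list. So step 3° considers the pieces $S_1',S_2'$ belonging to the groups that do not contain $S_0$. These pieces consist of live points.

If they contain more than $n\ge8t$ points, the target is keyed, and Lemma 3 with $J=0$ lists its form. Otherwise their table form is listed. Give each piece a probability from its group, and give the rest of the domain the probability of $S_0$. This rule is within $4\sqrt\xi$ of $f$ outside $S\setminus Z'$, a set of mass at most $2\xi$. Its error is therefore at most $18\xi$.

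It follows that $g_1$ has error at most $20\xi$, and the selected rule has error at most $44\xi\le\zeta^2$. The output $g$ satisfies $\|g-f\|\le2\zeta$. Hence $d_H$, $d_V$ and $d_Q$ are at most $4\zeta$, and

$$d_{KL}(f,g)\le\frac{\|g-f\|^2}{\zeta(1-\zeta)\ln2}\le12\zeta<\epsilon .$$

It remains to check properness, because the algorithm does not test whether a feature map is expanding. If some simple candidate carries a rule of error at most $20\xi$, then $g_0$ is selected, and it lies in $C_r$. Suppose there is no such candidate. Then both the target and $g_1$ have keyed forms.

If their headers differed, $g_1$ would be constant on the points with header $v^*$. The target is constant on all other points. So either the header form of $v^*$ is listed and carries a rule of error at most $20\xi$, or the one-cell form carries a rule of error at most $\xi$. Both cases contradict the supposition. Thus $g_1$ has header $v^*$, its feature map is expanding, and the output lies in $C_r$. □

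## 5. Sample size lower bounds for efficient learners

**Theorem 3 (Polynomial-time lower bound).** Assume LPN and let $r\ge2$ be constant. For each of the four distances and every constant $c$, no efficient learner for $C_r$ uses at most $n^c\epsilon^{-r}$ examples at $\delta=1/2$. □

### 5.1. A random target

Fix a polynomial-time computable level $\ell=\ell(n)\le b$. Choose a key $K$, a feature map $h$, and seeds

$$s(\alpha,\beta,i,0),\ s(\alpha,\beta,i,1)\in\{0,1\}^\kappa\qquad(\alpha,\beta\in F,\ i\le b),$$

all uniformly and independently. The key *selects* one seed from each pair:

$$k(\alpha,\beta,i)=s\big(\alpha,\beta,i,\pi_i(\beta K(\alpha))\big). \tag{4}$$

Encrypt each bit $\mu$ of this table by $\kappa$ independent pairs $(a,\langle a,K\rangle+e+\mu)$, with $a$ and $e$ as in the LPN assumption. This gives $\mathbf c$ and the header $v=(\ell,h,\mathbf c)$.

The target $f$ has the form $M(v,K)$, with probabilities $1/2$, $1$ and $0$ on $S_0$, $S_1$ and $S_2$. The distribution $Q$ is uniform on $\{(v,u):u<U\}$. A single example reveals $Q$, so the lower bound holds even when $Q$ is known.

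Let $\rho=Q(S_1\cup S_2)$. The number $U\rho$ is a sum of pairwise independent indicators, and its mean is $U/q$. By Chebyshev's inequality and Lemma 1, with probability $1-o(1)$,

$$f\in C_r\quad\text{and}\quad\rho\ge\frac1{2q}. \tag{5}$$

**Lemma 5.** Assume LPN, and let $N\le\mathrm{poly}(n)$ satisfy $N^2=o(U)$. No polynomial-time algorithm distinguishes, with advantage more than $o(1)$, a sample of size $N$ from the random target and a *null sample*. In a null sample, $h$, $\mathbf c$, the indices and the labels are all uniform and independent. □

*Proof.* With probability $1-o(1)$ the $N$ indices are distinct. By Hoeffding's inequality, with probability $1-o(1)$ decryption recovers the table (4).

For every $u<U$, live or dead, write $h_j(u)=(\alpha_j,\beta_j,\gamma_j)$ and define

$$G(u)=\bigoplus_{j\le\ell}\ \bigoplus_{i\le b}\Phi\big(s(\alpha_j,\beta_j,i,\gamma_{j,i}),(u,j)\big). \tag{6}$$

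This formula does not involve $K$. At a live index it uses only selected seeds, so $G(u)=\chi(u)$ when decryption is correct. At a dead index it uses at least one unselected seed. We change the sample in three steps.

*Step 1: label every example by $G(u)$.* Only the labels at dead indices change. A reduction can choose $K$, $h$ and the selected seeds itself, and from these it can build the header. It computes (6) by querying oracles for the functions with unselected seeds.

If the oracles are the functions $\Phi(s,\cdot)$, the reduction produces the new sample. Suppose they are random functions and the indices are distinct. Then each dead label contains a random bit used nowhere else, so the dead labels are independent fair coins, as in the original sample. The two samples are therefore indistinguishable.

*Step 2: make the ciphertext uniform.* The key now enters the sample only through $\mathbf c$. The map $K\mapsto\pi_i(\beta K(\alpha))$ is linear over $\mathbb F_2$. Hence, once all seeds are fixed, each bit of the table (4) has the form

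$$\mu=\langle z,K\rangle+z_0,$$

where $z$ and $z_0$ are computable from the seeds.

A reduction chooses $h$, all seeds and the indices, and computes the labels by (6). To produce one pair encrypting $\mu$, it takes a fresh challenge pair $(a,a')$ and writes $(a+z,\ a'+z_0)$. If $a'=\langle a,K\rangle+e$, then

$$a'+z_0=\langle a+z,K\rangle+e+\mu,$$

so the pair has the distribution of a true encryption. If the challenge pair is uniform, so is the result. By LPN, this step cannot be detected.

*Step 3: make the labels uniform.* The seeds now enter the sample only through (6). We may therefore replace all functions $\Phi(s,\cdot)$ by random functions. At distinct indices the labels become independent fair coins, which gives the null sample. □

### 5.2. From pseudorandom labels to the lower bound

For $g:\{0,1\}^n\to[0,1]$, put $\mathrm{cor}(g)=E[(y-\tfrac12)(g(x)-\tfrac12)]$.

**Lemma 6.** Assume LPN. Let $q,N\le\mathrm{poly}(n)$ and $N=o(q^{r+1})$. No polynomial-time algorithm, given $N$ examples of the random target, outputs $g$ with $\mathrm{cor}(g)\ge1/(16q)$ with probability at least $1/3$ for all large $n$. □

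*Proof.* Suppose there were such an algorithm. Take $N+N'$ examples, where $N'=1000q^2$. Since $r\ge2$, we have $(N+N')^2=o(U)$. Run the algorithm on the first $N$ examples, enforcing its time bound and clipping its output to $[0,1]$. Accept if the empirical correlation on the remaining $N'$ examples is at least $1/(32q)$.

Given the target and $g$, this empirical correlation has variance at most $1/(16N')$. It therefore deviates from its mean by $1/(32q)$ or more with probability at most $0.064$. So a true sample is accepted with probability at least $0.31$. On a null sample the conditional mean is zero, and the acceptance probability is at most $0.064$. This contradicts Lemma 5. □

*Proof of Theorem 3.* We may take $c$ to be a positive integer. Choose the constant level $\ell=8d(c+1)$. For large $n$ we have $\ell\le b$ and $n^{c+1}\le q\le n^{2c+2}$.

Run the supposed learner with $\epsilon=1/(64q)$. Its time is polynomial in $n$, and its sample size is at most $n^c(64q)^r=o(q^{r+1})$. With probability at least $1/2-o(1)$, both (5) holds and the learner succeeds. In that case $\|f-\tfrac12\|^2=\rho/4\ge1/(8q)$, while (1) gives

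$$\|g-f\|^2\le\frac1{32q}\le\frac14\|f-\tfrac12\|^2 .$$

By the Cauchy–Schwarz inequality,

$$\mathrm{cor}(g)=\langle f-\tfrac12,\ g-\tfrac12\rangle\ge\frac12\|f-\tfrac12\|^2\ge\frac1{16q}.$$

This contradicts Lemma 6. Theorem 3 follows, and with it Theorem 1. □

Theorem 3 also limits approximately-MDL algorithms. Suppose that an efficient algorithm came within $n^\alpha N^{-\beta}$ of the MDL rule for $C_r$, in the sense of Theorem 5 of Yamanishi (1992). By that theorem it would learn $C_r$ in variation distance from $\mathrm{poly}(n)\,(\epsilon^{-1/\beta}+\epsilon^{-2}\log(2/\epsilon))$ examples. For $r\ge3$ this forces $\beta<1/r$. So no single $\beta>0$ serves for all polynomially learnable classes.

## 6. Results on boosting of stochastic rules

### 6.1. Weak learning and agnostic learning

**Corollary 1 (Weak learnability does not imply strong learnability).** Assume LPN. There is a class of rules with three cells that is properly learnable in time $\mathrm{poly}(n,\log(1/\delta))$ to every accuracy $\epsilon\ge n^{-1/\log\log n}$, but has no efficient learner. □

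*Proof.* Take $r=\lfloor\log\log n\rfloor$. The first claim is Theorem 2. For the second, choose $\ell=4d$, so that $q=w^4$ lies between $\sqrt n$ and $n$. An efficient learner run with $\epsilon=1/(64q)$ uses $\mathrm{poly}(n)=o(q^{r+1})$ examples. The proof of Theorem 3 then contradicts Lemma 6. □

An *agnostic learner* for a class of Boolean functions receives examples from an arbitrary distribution on $\{0,1\}^n\times\{0,1\}$. It must output a classifier whose misclassification probability is within $\epsilon$ of the best in the class.

**Corollary 2 (Unbounded exponents in agnostic learning).** Assume LPN. For every integer $r\ge2$ there is a class of Boolean functions with the following properties at $\delta=1/2$. It is agnostically learnable from $O(n/\epsilon^2)$ examples. It is agnostically learnable in time $n^{O(1)}\epsilon^{-O(r)}$. For every $c$, no polynomial-time agnostic learner for it uses at most $n^c\epsilon^{-r}$ examples. □

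*Proof.* Take the indicators of the cells $S_1$ of the keyed forms of $C_r$. There are at most $2^n$ of them, which gives the first claim.

For the second, apply Lemma 4 with $\xi=\epsilon/3$ to the form of an optimal function. Either that function is listed, or it agrees with the indicator of a subset of $Z$ outside a set of mass $\xi$. On a fresh sample, minimize the empirical error over the $m$ listed functions and all subsets of $Z$. The best subset is found by a majority vote at each point. A sample of size $O((N_1+\log(m+1))/\xi^2)$ estimates all these errors to within $\xi$, so the excess error is at most $3\xi$.

For the third, use the random target and the level from the proof of Theorem 3. Under (5), the indicator of $S_1$ errs with probability $(1-\rho)/2\le1/2-1/(4q)$. With $\epsilon=1/(8q)$, a successful learner returns $g$ that errs with probability at most $1/2-1/(8q)$. Then $\mathrm{cor}(g)\ge1/(16q)$, contradicting Lemma 6. □

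### 6.2. Repeated labels restore the nearly linear rate

Lemma 5 relies on no attribute vector occurring twice. Say that a learner has *repeated labels* if it may request further independent labels for any attribute vector that it has drawn. Each request counts as one example.

**Theorem 4 (Collapse of the exponent under repeated labels).** Let $C$ be a class with finite partitioning whose forms have at most $m=\mathrm{poly}(n)$ cells. Suppose that its deterministic rules are PAC learnable in time polynomial in $n$, $1/\epsilon$ and $1/\delta$. This holds, in particular, if $C$ has an efficient learner. Then, with repeated labels, $C$ is efficiently learnable with respect to $d_H$ from

$$\frac{\mathrm{poly}(n,1/\delta,\log(1/\epsilon))}{\epsilon}$$

examples. □

*Proof.* By Schapire (1990), the deterministic rules are efficiently learnable to error $\epsilon'$ and confidence $\delta'$ from $\mathrm{poly}(n,\log(1/\epsilon'\delta'))/\epsilon'$ examples.

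Put $a(x)=\arcsin\sqrt{f(x)}$. For an estimate $\hat a$ with values in $[0,\pi/2]$, we have $d_H(f,\sin^2\hat a)\le\|a-\hat a\|^2$. The estimate of $a(x)$ obtained from the frequency of ones among $R$ labels errs by $\sigma$ or more with probability at most $2e^{-R\sigma^2/2}$. This is the Chernoff bound, since the divergence in nats between two angles at distance $\sigma\le\pi/2$ is at least $2-2\cos\sigma\ge\sigma^2/2$.

Let $J=\lceil\frac12\log(1/\epsilon)\rceil+1$ and $\Delta_j=2^{-j}$. For each $j=1,\dots,J$, choose a grid of spacing $\Delta_j$ with a uniformly random shift. The function $a$ takes at most $m$ values. So with probability at least $1-\delta/3$, for every $j$, none of these values is within $\sigma_j=\delta\Delta_j/(6Jm)$ of a point of the $j$-th grid.

Let $I_j(x)$ be the number of the grid interval containing $a(x)$. Using $\sigma_j^{-2}$ times a logarithmic number of labels for each point drawn, we determine $I_j$ at all these points, with total failure probability at most $\delta/3$.

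Each of the at most $J+2$ bits of $I_j$ is a deterministic rule on the target's form. We may therefore learn $I_j$ with error probability at most

$$\epsilon_j=\frac{\epsilon}{128J\Delta_j^2},$$

again with total failure probability at most $\delta/3$. The factors $\Delta_j^2$ in $1/\epsilon_j$ and $\Delta_j^{-2}$ in $\sigma_j^{-2}$ cancel, so the number of labels is as claimed.

Let $a_j(x)$ be the midpoint of the predicted interval, and put $a_0=\pi/4$. At $x$, let $j^*$ be the largest index such that $|a_j-a_{j-1}|\le3\Delta_j$ for all $1\le j\le j^*$. Let $\hat a(x)$ be $a_{j^*}(x)$, clipped to $[0,\pi/2]$.

If every prediction at $x$ is right, then $j^*=J$ and $|\hat a-a|\le\Delta_J$. If the first wrong prediction is at scale $j$, then $j^*\ge j-1$ and

$$|\hat a-a|\le\Delta_{j-1}+\sum_{i\ge j}3\Delta_i\le8\Delta_j.$$

Hence

$$\|a-\hat a\|^2\le\Delta_J^2+\sum_{j\le J}64\Delta_j^2\epsilon_j\le\frac\epsilon4+\frac\epsilon2<\epsilon .$$

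□

## 7. Conclusion

We have shown that, under LPN, polynomial learnability of stochastic rules places no bound on the exponent of $1/\epsilon$ in the sample size of an efficient learner. This holds with three cells, free probability parameters and arbitrary input distributions. Both the equivalence of weak and strong learning and the nearly linear rate of efficient learning therefore fail to extend from deterministic to stochastic rules. Repeated labels restore the rate.

Three problems are left open.

(1) *Exact exponents.* We determine $e(C_r)$ only up to a constant factor. We do not know whether every real number at least 1 is the exponent of some class.

(2) *Rules with two cells.* Our construction hides two cells behind a third whose probability lies between theirs. The two-cell case, which contains random classification noise, needs another idea.

(3) *Natural classes.* The classes $C_r$ are built for the purpose. It remains to be seen whether a familiar polynomially learnable class has an exponent greater than 1.

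## References

Applebaum, B., Cash, D., Peikert, C., & Sahai, A. (2009). Fast cryptographic primitives and circular-secure encryption based on hard learning problems. *Proceedings of CRYPTO*.

Aslam, J.A. & Decatur, S.E. (1998). Specification and simulation of statistical query algorithms for efficiency and noise tolerance. *Journal of Computer and System Sciences, 56*.

Blanc, G., Koch, C., Strassle, C., & Tan, L.-Y. (2025). Computational-statistical tradeoffs from NP-hardness. *Proceedings of FOCS*.

Blum, A., Furst, M., Kearns, M., & Lipton, R.J. (1993). Cryptographic primitives based on hard learning problems. *Proceedings of CRYPTO*.

Daniely, A., Linial, N., & Shalev-Shwartz, S. (2013). More data speeds up training time in learning halfspaces over sparse vectors. *Proceedings of NIPS*.

Davidson, A., Katsumata, S., Nishimaki, R., Yamada, S., & Yamakawa, T. (2020). Adaptively secure constrained pseudorandom functions in the standard model. *Proceedings of CRYPTO*.

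Decatur, S.E., Goldreich, O., & Ron, D. (1999). Computational sample complexity. *SIAM Journal on Computing, 29*.

Diakonikolas, I., Diakonikolas, J., Kane, D.M., Wang, P., & Zarifis, N. (2023). Information-computation tradeoffs for learning margin halfspaces with random classification noise. *Proceedings of COLT*.

Diakonikolas, I., Impagliazzo, R., Kane, D.M., Lei, R., Sorrell, J., & Tzamos, C. (2021). Boosting in the presence of Massart noise. *Proceedings of COLT*.

Feldman, V. (2017). A general characterization of the statistical query complexity. *Proceedings of COLT*.

Goldreich, O., Goldwasser, S., & Micali, S. (1986). How to construct random functions. *Journal of the ACM, 33*.

Guruswami, V. & Sudan, M. (1999). Improved decoding of Reed–Solomon and algebraic-geometry codes. *IEEE Transactions on Information Theory, 45*.

Håstad, J., Impagliazzo, R., Levin, L.A., & Luby, M. (1999). A pseudorandom generator from any one-way function. *SIAM Journal on Computing, 28*.

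Kalai, A.T. & Servedio, R.A. (2005). Boosting in the presence of noise. *Journal of Computer and System Sciences, 71*.

Kearns, M. & Schapire, R.E. (1994). Efficient distribution-free learning of probabilistic concepts. *Journal of Computer and System Sciences, 48*.

Koppula, V. & Waters, B. (2019). Realizing chosen ciphertext security generically in attribute-based encryption and predicate encryption. *Proceedings of CRYPTO*.

Schapire, R.E. (1990). The strength of weak learnability. *Machine Learning, 5*, 197–227.

Servedio, R.A. (2000). Computational sample complexity and attribute-efficient learning. *Journal of Computer and System Sciences, 60*.

Shalev-Shwartz, S., Shamir, O., & Tromer, E. (2012). Using more data to speed-up training time. *Proceedings of AISTATS*.

Sudan, M., Trevisan, L., & Vadhan, S. (2001). Pseudorandom generators without the XOR lemma. *Journal of Computer and System Sciences, 62*.

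Yamanishi, K. (1992). A learning criterion for stochastic rules. *Machine Learning, 9*, 165–203.
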